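# Converging posterior distributions for combined measurements in Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A space debris radar can divide its power among several codes or receivers. If the echoes have infinite energy, the sampled Bayes formula may degenerate as the sampling frequency grows. It stays non-degenerate exactly when the law of the data is absolutely continuous with respect to the law of the noise. We show, for an arbitrary prior and independent Gaussian white noises, that if each of finitely many measurements has this property at full power, then so does every division of the power among them. Equivalently, the covariances that have a non-degenerate Gaussian multiplicative chaos over a given measure form a convex set. No moment condition or margin in power is needed. The proof rests on a concavity theorem for moments of order $0<p<1$ of log-normal sums, which also gives a Hellinger inequality with a universal constant at every sampling frequency.

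## 1. Introduction

Small fragments in orbit return radar echoes that lie far below the receiver noise, so their parameters are estimated statistically [1]. In the model of Lasanen [2], an object with unknown parameters $X$ and prior $\mu$ produces the analog signal $Z=s(X)+\epsilon$, where $\epsilon$ is Gaussian white noise. The receiver stores the averages $Z_n$ of $Z$ over $2^n$ equal time intervals. With the noise level normalized to one, the posterior probability of a set $B$ is

$$
\mu(B|Z_n)=\frac{L_n(B)}{L_n},\qquad L_n(B)=\int_B\exp\Big((Z_n,s_n(x))-\tfrac12\|s_n(x)\|^2\Big)\,\mu(dx), \tag{1}
$$

where the norming constant $L_n$ is the same integral over the whole parameter space. In [2] these probabilities are shown to converge for almost all data $s_0+\epsilon$ with $s_0\in L^2$. The assumptions include finite energy of the echoes and $\inf_nL_n>0$. That paper also calls for attention to the design of the data acquisition.

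Finite energy is more than is needed. It suffices that the measurement is *dominated*, meaning that the law of $Z$ is absolutely continuous with respect to that of $\epsilon$ (Theorem 1). An echo of infinite energy can be dominated because the uncertainty about $X$ hides it. When domination fails, some class of objects with positive prior probability can be detected without error.

This leads to a basic design question. Suppose that several measurement modes are available, and that each is dominated at full power. If the power is divided among them, each mode removes some of the uncertainty that hides the echo in the others. Can the combination fail to be dominated? For non-Gaussian sensors it can (Example 3). Our main result, Theorem 2, is that for finitely many modes with independent Gaussian noises it cannot, whatever the prior and the echoes. Theorem 3 gives quantitative bounds that hold at every sampling frequency, and these are of interest for echoes of finite energy too.

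Under noise alone, $L_n(\cdot)$ is Kahane's martingale for Gaussian multiplicative chaos [3]. Its covariance $K$ is the ambiguity function of the radar, and domination means that the limiting chaos has expectation $\mu$ [4]. Kahane conjectured that this happens exactly when $\iint e^{K/2}d\mu'd\mu'<\infty$ for some $\mu'$ equivalent to $\mu$. By Hölder's inequality, the admissible covariances would then form a convex set. Sato and Tamashiro disproved the conjecture [5]; see also [4, Section 1.5]. Theorem 2 shows that the convexity is nevertheless true.

The closest earlier result known to us is the concavity of mutual information in the powers of Gaussian channels [6], a property that fails for some other channels [7]. It makes $E[L_n\log L_n]$ convex in the powers, and so applies to modes of finite relative entropy. Comparisons with second moments, such as [8, Theorem 2], lose a constant factor in amplitude. Neither approach reaches all dominated modes. Example 1 is dominated, has infinite relative entropy for every prior, and ceases to be dominated under any increase of power.

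We therefore use moments of order $p<1$, which are always finite. Their logarithms are not concave in $K$, but we prove that they become concave after a Legendre transform in the prior weights (Theorem 4). The main tool is the Brascamp–Lieb variance inequality [9]. Using a variance inequality for log-concave measures to fix the sign of a second derivative is an idea familiar from the proof of the (B) conjecture [10]. The inequalities that we obtain in this way are one-sided relatives of the Ghirlanda–Guerra identities [11].

## 2. The direct problem

The averages of a signal over $2^n$ dyadic intervals and its first $2^n$ Haar coefficients determine each other. The Haar coefficients of white noise are independent standard normal variables. We may thus work with sequences.

Let $(\mathcal X,\mu)$ be a probability space and let $X$ have law $\mu$. Let $I$ be a countable set, exhausted by increasing finite sets $I_n$. A *mode* is a measurable map $s:\mathcal X\to\mathbb R^I$, with no summability assumed. The data are $Z=s(X)+\epsilon$, where $\epsilon$ is independent of $X$ and has the standard Gaussian product law $\gamma$. The subscript in $Z_n$ and $s_n$ denotes restriction to $I_n$.

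Let $P_x$ be the law of $s(x)+\epsilon$, and put $P_B=\int_BP_x\,\mu(dx)$ and $P=P_{\mathcal X}$. The mode is dominated if $P\ll\gamma$. For functions of the data, $E$ denotes expectation under $\gamma$. Under $\gamma$, the field $(Z_n,s_n(x))$ is centered Gaussian with covariance

$$K_n(x,y)=(s_n(x),s_n(y)).$$

The quantity $L_n(B)$ in (1) is the density of $P_B$ with respect to $\gamma$ on $\sigma(Z_n)$. It is a non-negative martingale, so it converges $\gamma$-almost surely to a finite limit. Put $L(B)=\limsup_nL_n(B)$ and $L=L(\mathcal X)$. The Lebesgue decomposition of $P_B$ is [12, Section 4.3]

$$
P_B(F)=\int_FL(B)\,d\gamma+P_B\big(F\cap\{L(B)=\infty\}\big). \tag{2}
$$

Hence the mode is dominated if and only if $EL=1$, that is, if and only if $(L_n)$ is uniformly integrable. In particular, domination depends only on $\mu$ and the functions $K_n$.

The next theorem relates domination to the positivity condition of [2]. It is a standard zero-one argument in the spirit of [3].

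**Theorem 1.** *A mode is dominated if and only if, for every $B$ with $\mu(B)>0$, we have $\inf_nL_n(B)>0$ $\gamma$-almost surely. In that case, for every measurable $B$ and every $s_0\in\ell^2(I)$,*

$$\lim_{n\to\infty}\mu(B|Z_n)=L(B)/L \tag{3}$$

*for almost all $Z=s_0+\epsilon$ and for $P$-almost all $Z$. The limit is the conditional probability of $X\in B$ given $Z$.*

**Proof.** Call $B$ bounded if each coordinate of $s$ is bounded on $B$, with a bound that may depend on the coordinate. There are bounded sets with prior probability arbitrarily close to one. If $B$ is bounded, changing finitely many coordinates of $Z$ multiplies $L_n(B)$ by a factor that stays away from $0$ and $\infty$ uniformly in $n$. Thus $\{L(B)=0\}$ and $\{L(B)=\infty\}$ are tail events. They have probability zero or one under $\gamma$ and under each $P_x$.

Suppose that the mode is dominated and $\mu(B)>0$. Choose a bounded $B'\subset B$ with $\mu(B')>0$. By (2), $EL(B')=\mu(B')>0$, so $L(B')>0$ almost surely. Since $L_n(B)\ge L_n(B')>0$ for every $n$, the infimum is positive.

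Suppose that the mode is not dominated. Then $P_B\not\ll\gamma$ for some bounded $B$. By (2) and the zero-one law, the set $B'=\{x\in B:P_x(L(B)=\infty)=1\}$ has positive prior probability. The measure $P_{B'}$ is singular to $\gamma$, so (2) gives $L(B')=0$ $\gamma$-almost surely.

In the dominated case, $L(B)=dP_B/d\gamma$ and $L=dP/d\gamma\in(0,\infty)$ almost surely. This proves (3) under $\gamma$ and identifies the limit as $dP_B/dP$. The convergence carries over to $P$ by domination, and to $s_0+\epsilon$ by the Cameron–Martin theorem. ∎

Now let $s^{(1)},\dots,s^{(m)}$ be modes for the same unknown $X$, and let $\lambda_j\ge0$ with $\sum_j\lambda_j=1$. Giving the fraction $\lambda_j$ of the power to mode $j$ produces the *combined measurement*

$$
Z=\Big(\sqrt{\lambda_j}\,s^{(j)}(X)+\epsilon^{(j)}\Big)_{j=1}^m, \tag{4}
$$

where the noises are independent of each other and of $X$. This is again a mode, sampled on $\{1,\dots,m\}\times I_n$, and

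$$K_n=\sum_j\lambda_jK_n^{(j)}.$$

A superscript $(j)$ will refer to mode $j$ at full power. The symbols $L_n$ and $L$ without it will refer to (4).

## 3. Convergence results

**Theorem 2.** *Let $\mu$ be any prior and let $s^{(1)},\dots,s^{(m)}$ be dominated modes. Then every combined measurement (4) is dominated. In particular, its norming constants satisfy $\inf_nL_n>0$ almost surely, and its posterior probabilities converge as in (3).*

Adding the zero mode shows that the same holds when $\sum_j\lambda_j<1$. We deduce Theorem 2 from the first of two inequalities whose constants do not depend on the sampling frequency.

**Theorem 3.** *Consider (4) with any prior and any modes. For all $n$, $0<p<1$ and $M\ge1$,*

$$
E\,L_n^p\ \ge\ M^{p-1}\int\min_jP_x^{(j)}\big(L_n^{(j)}\le M\big)\,\mu(dx). \tag{5}
$$

*The squared Hellinger distances from pure noise satisfy*

$$
E\big(\sqrt{L_n}-1\big)^2\ \le\ 12\sum_{j=1}^mE\Big(\sqrt{L_n^{(j)}}-1\Big)^2. \tag{6}
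$$

**Proof.** (Theorem 2) Put

$$\alpha_M=\int\min_jP_x^{(j)}\Big(\sup_nL_n^{(j)}\le M\Big)\,\mu(dx).$$

Each $\sup_nL_n^{(j)}$ is finite $\gamma$-almost surely, and hence $P^{(j)}$-almost surely. Therefore $\alpha_M\to1$ as $M\to\infty$.

For $p<1$, the variables $L_n^p$ are uniformly integrable because $EL_n=1$. So (5) gives $EL^p\ge M^{p-1}\alpha_M$. Letting $p\uparrow1$ and using $L^p\le1+L$, we obtain $EL\ge\alpha_M$. Hence $EL=1$. ∎

Theorem 3 rests on a finite-dimensional statement. Fix $0<p<1$ and write $\theta=1-p$. For a positive semidefinite $N\times N$ matrix $K$ and $c\in\mathbb R^N$, let $\eta$ be centered Gaussian with covariance $K$, and set

$$
z_x=e^{c_x+\eta_x-K(x,x)/2},\qquad S=\sum_{x=1}^Nz_x,\qquad \Lambda(K,c)=\log E\,S^p .
$$

**Theorem 4.** *For every probability vector $\rho$ with positive entries, the function*

$$U_\rho(K)=\inf_{c\in\mathbb R^N}\big\{\Lambda(K,c)-p\,\rho\cdot c\big\}$$

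*is concave on the cone of positive semidefinite matrices.*

The infimum cannot be omitted. For $K=\operatorname{diag}(0,t)$, the function $t\mapsto\Lambda(K,0)$ is bounded below on $[0,\infty)$ and is smaller for $t>0$ than at $0$. It is therefore not concave.

We need three lemmas, in which $K$ is positive definite and $c$ is fixed. Let $\nu_x=z_x/S$. For $g\in\mathbb R^N$, write $\nu(g)$ and $\operatorname{Var}_\nu g$ for its mean and variance under $\nu$.

Define a probability $\tilde P$ as follows. First draw $\eta$ from its Gaussian law reweighted by $S^p/ES^p$. Then, given $\eta$, draw independent points $\xi_1,\xi_2,\xi_3$ from $\nu$.

A deterministic symmetric matrix $A$ and a deterministic antisymmetric matrix $W$ have the random decompositions

$$
\begin{aligned}
A(x,y)&=A_0+A_1(x)+A_1(y)+A_2(x,y),\\
W(x,y)&=W_1(x)-W_1(y)+W_2(x,y),
\end{aligned}
$$

where $A_0=\nu^{T}A\nu$, $A_1(x)=(A\nu)_x-A_0$ and $W_1(x)=(W\nu)_x$. The functions $A_1,W_1,A_2,W_2$ have $\nu$-mean zero in each variable.

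We evaluate functions of one or two points at $\xi_1$ or $(\xi_1,\xi_2)$, and use the norm and inner product of $L^2(\tilde P)$. Then

$$
\langle A_2,W_2\rangle=0,\qquad \|W\|^2=2\|W_1\|^2+\|W_2\|^2. \tag{7}
$$

For $b\in\mathbb R^N$, let $b\oplus b$ be the matrix with entries $b_x+b_y$. Finally, put

$$q(A)=\|A_2\|^2-2\theta\|A_1\|^2-\frac{p\theta}2\|A_0\|^2 .$$

**Lemma 1.** *For every symmetric $A$,*

$$
\frac{d^2}{dt^2}\Lambda(K+tA,c)\Big|_{t=0}\le-\frac{p\theta}2\,q(A). \tag{8}
$$

*If $K+b\oplus b$ is also positive definite, then*

$$\Lambda(K+b\oplus b,c)=\Lambda(K,c-\theta b). \tag{9}$$

**Proof.** By Gaussian integration by parts, the derivative of $EF(z)$ with respect to $K$ in the direction $A$ is $E\,\mathcal DF(z)$, where

$$\mathcal D=\frac12\sum_{x,y}A(x,y)\,z_xz_y\,\frac{\partial^2}{\partial z_x\partial z_y}.$$

This is valid for the functions below, which together with their derivatives grow at most exponentially in $\eta$. Direct differentiation gives

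$$\mathcal DS^p=-\frac{p\theta}2\,S^{p-2}z^{T}Az=-\frac{p\theta}2\,S^pA_0$$

and

$$
\mathcal D\big(S^{p-2}z^{T}Az\big)=S^p\Big[\sum_{x,y}A(x,y)^2\nu_x\nu_y-2(1+\theta)\sum_x(A\nu)_x^2\,\nu_x+\frac{(1+\theta)(2+\theta)}2A_0^2\Big].
$$

The two sums have $\tilde P$-expectations $\|A_0\|^2+2\|A_1\|^2+\|A_2\|^2$ and $\|A_0\|^2+\|A_1\|^2$. The bracket therefore has expectation $q(A)$. Hence $(ES^p)''/ES^p=-\frac{p\theta}2q(A)$, and (8) follows from $(\log f)''\le f''/f$.

The first derivative of $\Lambda$ in the covariance direction $b\oplus b$ is $-p\theta\,\tilde E\nu(b)$. Its derivative with respect to $c$ in the direction $b$ is $p\,\tilde E\nu(b)$. Thus $\Lambda\big(K+t(b\oplus b),\,c-(1-t)\theta b\big)$ is constant for $0\le t\le1$, which gives (9). ∎

**Lemma 2.** *Let $k\in\{1,2\}$, let $\Omega=\{\xi_1=x_1,\dots,\xi_k=x_k\}$, and let $g\in\mathbb R^N$. Then*

$$(k-p)\,\operatorname{Var}_{\tilde P}\big(\nu(g)\,\big|\,\Omega\big)\le\tilde E\big[\operatorname{Var}_\nu g\,\big|\,\Omega\big].$$

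**Proof.** Given $\Omega$, the density of $\eta$ is proportional to $e^{-V}$, where

$$V(\eta)=\tfrac12\eta^{T}K^{-1}\eta-\sum_{i\le k}\eta_{x_i}+(k-p)\log S.$$

Its Hessian is $H=K^{-1}+(k-p)C$, with $C=\operatorname{diag}\nu-\nu\nu^{T}$, and it is positive definite. The Brascamp–Lieb inequality [9, Theorem 4.1] states that, under such a density, the variance of a smooth bounded function $f$ is at most the mean of $\nabla f^{T}H^{-1}\nabla f$.

Take $f=\nu(g)$, so that $\nabla f=Cg$. Since $H\succeq(k-p)C$, we have $C^{1/2}H^{-1}C^{1/2}\preceq(k-p)^{-1}\mathrm{Id}$. Therefore

$$(k-p)\,g^{T}CH^{-1}Cg\le g^{T}Cg=\operatorname{Var}_\nu g.\qquad ∎$$

The form $q$ can be negative. The next lemma shows that its negative directions can be removed by the changes of weights in (9). The proof adds to $A$ an antisymmetric part, chosen so that all the terms it creates cancel.

**Lemma 3.** *For every symmetric $A$ there is $b\in\mathbb R^N$ such that $q(A+b\oplus b)\ge0$.*

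**Proof.** Let $\mathcal V$ be the space of real $N\times N$ matrices $G$ that satisfy

$$
\tilde E\big[G(\xi_1,\xi_2)\,\big|\,\xi_1\big]=0 \tag{10}
$$

and

$$
(1+\theta)\,\tilde E\big[G(\xi_1,\xi_3)-G(\xi_2,\xi_3)\,\big|\,\xi_1,\xi_2\big]=G(\xi_1,\xi_2)-G(\xi_2,\xi_1). \tag{11}
$$

Condition (10) consists of $N$ linear equations. Both sides of (11) are antisymmetric, so it consists of $\binom N2$ equations. Hence $\dim\mathcal V\ge\binom N2$.

We first show that $q$ is non-negative on the symmetric part of every $G\in\mathcal V$. Write $G=A+W$, with $A$ symmetric and $W$ antisymmetric, and put $R=A_1+W_1$. Then

$$G(x,y)=A_0+R(x)+(A_1-W_1)(y)+(A_2+W_2)(x,y).$$

Apply Lemma 2 with $k=1$ and $g=G(x_1,\cdot)$. Here $\nu(g)=A_0+R(x_1)$, and its conditional mean is zero by (10). Averaging over $x_1$ with the law of $\xi_1$ gives

$$
\theta\big(\|A_0\|^2+\|R\|^2\big)\le\|A_1-W_1\|^2+\|A_2\|^2+\|W_2\|^2. \tag{12}
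$$

Next apply Lemma 2 with $k=2$ and $g=G(x_1,\cdot)-G(x_2,\cdot)$. Now $\nu(g)=R(x_1)-R(x_2)$, and (11) reads

$$
\tilde E\big[R(\xi_1)-R(\xi_2)\,\big|\,\xi_1,\xi_2\big]=\frac{2}{1+\theta}\,W(\xi_1,\xi_2). \tag{13}
$$

When $(x_1,x_2)$ is averaged with the law of $(\xi_1,\xi_2)$, the mean of $\nu(g)^2$ is $2\|R\|^2$ and the mean of $\operatorname{Var}_\nu g$ is $2\|A_2+W_2\|^2$. After division by two we get

$$
(1+\theta)\|R\|^2-\frac2{1+\theta}\|W\|^2\le\|A_2\|^2+\|W_2\|^2. \tag{14}
$$

Multiplying (13) by $W(\xi_1,\xi_2)$ and taking expectations gives the identity

$$\|W\|^2=(1+\theta)\langle R,W_1\rangle. \tag{15}$$

Add $p/2$ times (12) to $(1+\theta)/2$ times (14). These two weights sum to one, and $p\theta+(1+\theta)^2=1+3\theta$. Therefore

$$
\|A_2\|^2-\frac{p\theta}2\|A_0\|^2\ge\frac{1+3\theta}2\|A_1+W_1\|^2-\frac{1-\theta}2\|A_1-W_1\|^2-\big(\|W\|^2+\|W_2\|^2\big).
$$

The first two terms on the right add up to

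$$2\theta\|A_1\|^2+2\theta\|W_1\|^2+2(1+\theta)\langle A_1,W_1\rangle.$$

By (7) and (15),

$$\|W\|^2+\|W_2\|^2=2\|W\|^2-2\|W_1\|^2=2\theta\|W_1\|^2+2(1+\theta)\langle A_1,W_1\rangle.$$

The right-hand side is thus exactly $2\theta\|A_1\|^2$, which proves $q(A)\ge0$.

It remains to count dimensions. The symmetric matrices modulo the subspace $\{b\oplus b\}$ form a space of dimension $\binom N2$. Map each $G\in\mathcal V$ to the class of its symmetric part $A$.

If this class is zero, then $A_2=0$, so $q(A)\ge0$ forces $A_0=0$ and $A_1=0$. All $\nu_x$ are positive, so $A=0$. Now (15) gives $\|W\|^2=(1+\theta)\|W_1\|^2$. Since $\theta<1$, comparison with (7) gives $W=0$.

The map is therefore injective, and hence onto. Every class contains a matrix on which $q$ is non-negative. ∎

**Proof.** (Theorem 4) The expression in the infimum is unchanged when a constant is added to $c$, so we may take $\max_xc_x=0$. Since $Ez_x^p=\exp\big(pc_x-p\theta K(x,x)/2\big)$, the expression is then at least

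$$p\,(\min_x\rho_x)\,\|c\|_\infty-\frac{p\theta}2\max_xK(x,x).$$

At $c=0$ it is at most $p\log N$. So for $K$ in a bounded set, the infimum is attained in a fixed compact set. As $\Lambda$ is continuous, so is $U_\rho$, and it suffices to prove concavity on the positive definite matrices.

Fix a positive definite $K$, a symmetric $A$, and a minimizer $c$ for $K$. Take $b$ from Lemma 3, and for small $|t|$ put

$$\varphi(t)=\Lambda(K+tA,c-t\theta b)-p\,\rho\cdot(c-t\theta b).$$

Then $\varphi(t)\ge U_\rho(K+tA)$, with equality at $t=0$. By (9), $\varphi(t)$ differs from $\Lambda\big(K+t(A+b\oplus b),c\big)$ by an affine function of $t$. By (8) and the choice of $b$, we have $\varphi''(0)\le0$.

Thus, along any segment, $U_\rho$ is touched from above at every interior point by a smooth function whose second derivative there is non-positive. This implies concavity. Otherwise, on some interval $[t_0,t_1]$, the function $U_\rho$ minus its chord plus $\varepsilon(t-t_0)(t_1-t)$ would have an interior minimum for small $\varepsilon>0$. At that point the touching function would have second derivative at least $2\varepsilon$. ∎

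We now return to the measurements.

**Proof.** (Theorem 3) Fix $n$. Suppose first that $\mathcal X=\{1,\dots,N\}$ and that all $\mu_x>0$. Put

$$
\delta_x=\min_jP_x^{(j)}\big(L_n^{(j)}\le M\big),\qquad \alpha=\sum_x\mu_x\delta_x,\qquad \rho_x=\frac{\mu_x\delta_x}\alpha .
$$

The numbers $\delta_x$ are positive, since $EL_n^{(j)}=1\le M$ and the sampled Gaussian laws are equivalent. The same $\rho$ will serve for all modes.

*One mode.* Fix $j$, and let $\eta$ have covariance $K=K_n^{(j)}$. Write

$$e_x=e^{\eta_x-K(x,x)/2},\qquad Y=\sum_x\mu_xe_x,\qquad \chi=1_{\{Y\le M\}}.$$

Then $Y$ has the law of $L_n^{(j)}$ under $\gamma$, and $E[e_x\chi]\ge\delta_x$. Define

$$r_x=\frac{\delta_x\,\chi}{\alpha\,E[e_x\chi]}\le\frac\chi\alpha .$$

Let $Q$ be the probability on pairs $(x,\eta)$ with density $r_xe_x$ with respect to $\mu\otimes\operatorname{Law}(\eta)$. Its first marginal is $\rho$. Its second marginal has density $u=\sum_x\mu_xr_xe_x$, which satisfies $u\le Y\chi/\alpha$ and $Eu=1$.

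Write an arbitrary $c$ as $c_x=\log\mu_x+f_x$. Then

$$S=\sum_x\mu_xe^{f_x}e_x\ge\alpha\,u\,E_Q[e^{f}|\eta].$$

Hence $ES^p\ge\alpha^pE_Q\big[u^{-\theta}E_Q[e^f|\eta]^p\big]$. Jensen's inequality gives

$$\Lambda(K,c)\ge p\log\alpha-\theta E_Q\log u+p\,\rho\cdot f\ge p\log\alpha-\theta\log Eu^2+p\,\rho\cdot f.$$

Taking the infimum over $c$, and writing $u_j$ for $u$, we obtain

$$U_\rho(K_n^{(j)})+p\,\rho\cdot\log\mu\ge p\log\alpha-\theta\log Eu_j^2.$$

*The combination.* We have $\log EL_n^p=\Lambda(K_n,\log\mu)\ge U_\rho(K_n)+p\,\rho\cdot\log\mu$. Theorem 4 therefore yields

$$
\log EL_n^p\ge p\log\alpha-\theta\sum_j\lambda_j\log Eu_j^2. \tag{16}
$$

Since $u_j\le M/\alpha$ and $Eu_j=1$, we have $Eu_j^2\le M/\alpha$. This proves (5).

For (6), take $p=1/2$ and $M=4$. For mode $j$, split $E(\sqrt Y-1)^2$ as $h_j^-+h_j^+$, according to whether $Y\le4$ or $Y>4$.

On $\{Y>4\}$ we have $Y\le4(\sqrt Y-1)^2$. It follows that

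$$1-\alpha\le\sum_jP^{(j)}\big(L_n^{(j)}>4\big)\le4\sum_jh_j^+ .$$

On $\{Y\le4\}$ we have $(Y-1)^2\le9(\sqrt Y-1)^2$. Also $E[(2Y-1)\chi]\le E[2Y-1]=1$. Hence

$$\alpha^2Eu_j^2\le E[Y^2\chi]\le1+9h_j^- .$$

Now (16) gives

$$
E\sqrt{L_n}\ge\alpha^{3/2}\exp\Big(-\frac92\sum_jh_j^-\Big)\ge1-\frac32(1-\alpha)-\frac92\sum_jh_j^-\ge1-6\sum_j(h_j^++h_j^-).
$$

Since $E(\sqrt{L_n}-1)^2=2-2E\sqrt{L_n}$, this is (6).

*General priors.* Approximate the finite-dimensional map $(s_n^{(1)},\dots,s_n^{(m)})$ pointwise by simple functions. The finite case applies to each approximation after discarding null cells. For every $x$, the sampled Gaussian laws converge in total variation. By bounded convergence, all the norming constants converge in $L^1(\gamma)$. Thus both sides of (6) and the left side of (5) converge.

For the right side of (5), use a level $M'>M$ for the approximations. For each $x$ and $j$, the lower limit of the approximating probabilities is at least $P_x^{(j)}(L_n^{(j)}\le M)$. Apply Fatou's lemma and let $M'\downarrow M$. ∎

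## 4. Consequences and examples

Define the critical noise variance of a mode by

$$\sigma_c^2(s)=\inf\{\sigma^2>0:s/\sigma\text{ is dominated}\}.$$

**Corollary 1.** *For finitely many receivers with independent Gaussian white noises, all observing the same $X$ at full power,*

$$\sigma_c^2\big(s^{(1)},\dots,s^{(m)}\big)\le\sum_j\sigma_c^2\big(s^{(j)}\big).$$

*Equality holds for identical receivers.*

**Proof.** If each $s^{(j)}/\sigma_j$ is dominated, apply Theorem 2 with $\lambda_j=\sigma_j^2/\sum_i\sigma_i^2$. For identical receivers, the joint measurement has the same functions $K_n$ as $\sqrt m\,s^{(1)}$. ∎

Choosing the modes adaptively does not destroy domination either.

**Corollary 2.** *Let $s^{(1)},\dots,s^{(m)}$ be dominated. Suppose that $k$ pulses are sent and that pulse $i$ returns $k^{-1/2}s^{(j_i)}(X)+\epsilon^{(i)}$, with fresh noise. Each index $j_i$ may be any measurable function of the earlier returns. Then the law of the data is absolutely continuous with respect to that of pure noise.*

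**Proof.** On the event that the rule selects a given sequence $(j_1,\dots,j_k)$, the law of the data agrees with the law for that fixed schedule. Each of the $m^k$ fixed schedules is dominated by Theorem 2. ∎

Under symmetry, Theorem 4 needs no Legendre transform.

**Corollary 3.** *Let a permutation group act transitively on $\{1,\dots,N\}$, and let $\eta$ be centered Gaussian with an invariant covariance $K$. For $0<p<1$, the quantities*

$$\log E\Big(\sum_xe^{\eta_x}\Big)^p,\qquad E\log\sum_xe^{\eta_x},\qquad E\max_x\eta_x$$

*are concave functions of $K$ on the cone of invariant covariances.*

**Proof.** Take $\rho$ uniform. The function $c\mapsto\Lambda(K,c)-p\,\rho\cdot c$ is convex by Hölder's inequality, and it is invariant. Averaging $c$ over the group shows that $U_\rho(K)=\Lambda(K,0)$. This differs from the first quantity by $pK(1,1)/2$, which is linear in $K$.

For the second quantity, divide by $p$ and let $p\downarrow0$. For the third, replace $K$ by $\beta^2K$, divide by $\beta$, and let $\beta\to\infty$. ∎

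Corollary 3 applies to a periodic radar code with an unknown delay on a cyclic grid. It also applies to every finite Ising spin glass whose couplings and fields are independent centered Gaussians, since spin flips preserve the covariance. The quenched free energy of such a system is thus jointly concave in the variances. Auffinger and Chen [13] proved concavity in the squared inverse temperature for the thermodynamic limit of mixed $p$-spin models.

We end with examples that show the scope of Theorems 2 and 3.

**Example 1.** *A dominated mode with no margin.* Let $X=(X_k)_{k\ge1}$ have independent components, with $X_k$ uniform on $N_k$ points. Block $k$ of the echo is $\sqrt{v_k}$ times the $X_k$th unit vector of $\mathbb R^{N_k}$, where

$$\log N_k=v_k/2+k\sqrt{v_k}.$$

With $g$ standard normal, take $N_k$ so large that $\sqrt{v_k}\,E(g-k)_+\ge k$. Then $\sqrt{v_k}\ge k$ and $\sqrt{v_k}/k\to\infty$.

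The likelihood ratio $\ell_k$ of block $k$ is an average of $N_k$ independent log-normal terms of mean one. Discard the terms that exceed $N_ke^{-\sqrt{v_k}}$. The discarded part of the average has mean $\Pr(g>k-1)$, and the rest has variance at most $e^{-\sqrt{v_k}}$. Thus $\sum_kE|\ell_k-1|<\infty$. The product of the $\ell_k$ converges in $L^1$, so the mode is dominated.

Under $P_x$, the law of $\ell_k$ does not depend on $x$, and $\log\ell_k\ge\sqrt{v_k}(g-k)$, where $g$ is the noise in the true coordinate. The negative part of $\log\ell_k$ has mean at most $1$. Hence $\int\log\ell_k\,dP_x\ge k-1$ for all $x$ and $k$. Since $E\ell_k=1$, the relative entropy of the data with respect to $\gamma$ is infinite for every prior on this parameter space.

Finally, let $1<\beta'<\beta$. For the echo $\beta s$, the largest coordinate in block $k$ exceeds $\beta'\sqrt{v_k}$ for all large $k$, almost surely. Under noise alone this happens only finitely often. So $\beta s$ is not dominated.

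**Example 2.** *The number of modes matters.* Let $X$ be uniform on $m$ points. Let mode $j$ have the scalar echo $a$ when $X=j$, and $0$ otherwise. As $a\to\infty$, each squared Hellinger distance tends to $2-2\sqrt{1-1/m}\le2/m$. For equal powers, that of the combination tends to $2$. The sum in (6) therefore cannot be replaced by a maximum or an average.

Theorem 2 does not extend to infinitely many modes. Constant echoes of energies $1/\lambda_j$ are dominated, but they combine into a constant echo of infinite energy.

**Example 3.** *The Gaussian assumption matters.* Let $X$ consist of independent $2^k\times2^k$ matrices of fair signs, $k\ge1$. In one look, the first sensor reports, for each $k$, a uniformly chosen row index and that row. The second sensor does the same with columns. When no object is present, both report random indices and fresh fair signs.

In any finite number of looks by one sensor, almost surely an index repeats in only finitely many blocks. In the other blocks the data have the no-object law, and in each single block that law gives every outcome positive probability. The data are therefore absolutely continuous with respect to the no-object law.

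With one look from each sensor, however, the row and the column agree at their common entry in every block. This event has probability zero when no object is present, so the two sensors together detect the object without error.

## References

[1] Markkanen J, Lehtinen M and Landgraf M 2005 Real-time space debris monitoring with EISCAT *Advances in Space Research* **35** 1197–209

[2] Lasanen S, Converging posterior distributions in space debris monitoring (University of Oulu)

[3] Kahane J-P 1985 Sur le chaos multiplicatif *Ann. Sci. Math. Québec* **9** 105–50

[4] Shamov A 2016 On Gaussian multiplicative chaos *J. Funct. Anal.* **270** 3224–61

[5] Sato H and Tamashiro M 1994 Multiplicative chaos and random translation *Ann. Inst. H. Poincaré Probab. Statist.* **30** 245–64

[6] Payaró M and Palomar D P 2009 Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels *IEEE Trans. Inform. Theory* **55** 3613–28

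[7] Kireeva A and Mourrat J-C 2024 Breakdown of a concavity property of mutual information for non-Gaussian channels *Inf. Inference* **13**

[8] Adaptive minimax detection of heterogeneous Gaussian blocks, preprint arXiv:2612.47594

[9] Brascamp H J and Lieb E H 1976 On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation *J. Funct. Anal.* **22** 366–89

[10] Cordero-Erausquin D, Fradelizi M and Maurey B 2004 The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems *J. Funct. Anal.* **214** 410–27

[11] Ghirlanda S and Guerra F 1998 General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity *J. Phys. A* **31** 9149–55

[12] Durrett R 2019 *Probability: Theory and Examples* 5th edn (Cambridge: Cambridge University Press)

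[13] Auffinger A and Chen W-K 2016 The Legendre structure of the Parisi formula *Commun. Math. Phys.* **348** 751–70
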